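\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Nex}{N_{\rm ex}}
\newcommand{\Nsa}{N_{\rm sa}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1:} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Singular Values and the Cost of Finding Equilibria\\ under Decision-Dependent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many deployments are needed to find an equilibrium under decision-dependent linear constraints. The constraint matrix may have any rank, and the constraint sensitivity may be arbitrarily large. We assume a smooth strongly convex loss, the usual bound on the sensitivity of the objective, and constraint levels that stay bounded and feasible. We define an integer $k$ by counting small singular values of row submatrices, and put $k_+=\max\{k,1\}$. Reaching fixed-point residual $\delta$ takes $\delta^{1-k_+}$ deployments if each reveals the induced distribution, and $\delta^{-1-k_+}$ if each reveals one sample. These bounds are optimal for all but finitely many sensitivities, up to logarithms and constants that depend on the matrix and the problem parameters. Suppose the matrix has full row rank and at least twice as many columns as rows. Then the constants can be made independent of the dimension, and polylogarithmic cost is decided by the second-smallest singular value rather than the smallest. We obtain corresponding exponents for a fixed objective and smooth convex constraints with independent active gradients.
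\end{abstract}

\section{Introduction}

A price or an allocation rule changes the behavior of the people it applies to, and therefore the data behind the next decision. Performative prediction \cite{perdomo} describes this feedback by letting the data distribution depend on the decision. Its basic solution concept is an equilibrium, a decision that is optimal for the distribution it induces. That distribution can be observed only by deploying the decision, so deployments are the scarce resource.

The feedback often moves the constraints too, as when a tariff changes the demand that a capacity must cover. Wang et al.\ \cite{wang23,wang25} model this by constraints $Gx\le\E[w]$, where the law of $w$ responds to $x$ with sensitivity $\epsilon_g$. They prove linear convergence of repeated minimization, repeated dual ascent and repeated projected gradient descent (RPGD). Each result needs $G$ to have full row rank and $\epsilon_g$ to be small relative to the smallest singular value of $G$. Similar conditions are standard for quasi-variational inequalities \cite{ns,wachsmuth}. Two nearly parallel rows are enough to violate them, and \cite{wang23} leaves the removal of the rank assumption open.

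Outside this regime one can fall back on general results. An approximate fixed point of a Lipschitz map in $n\ge2$ variables costs on the order of $\delta^{1-n}$ evaluations \cite{hpv,chendeng,chenteng}. For a fixed feasible set, such hardness transfers to highly sensitive objectives \cite{anagnostides}, and it can be avoided by randomizing the decision \cite{farina}. These results do not say how hard the constrained problem is for a given $G$ and $\epsilon_g$.

We answer this question for smooth strongly convex losses, under the usual bound on the sensitivity of the objective and for bounded, feasible constraint levels. An explicit integer $k$, computed from singular values of row submatrices of $G$, determines the cost. With $k_+=\max\{k,1\}$, the optimal number of deployments is
\begin{equation}\label{eq:main}
\widetilde\Theta\big(\delta^{1-k_+}\big)\ \text{ with exact feedback},\qquad
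\widetilde\Theta\big(\delta^{-1-k_+}\big)\ \text{ with sample feedback},
\end{equation}
for every $G\ne0$ and all but finitely many $\epsilon_g$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Here $\widetilde\Theta$ hides powers of $\log(1/\delta)$ and constants that depend on $G$ and the problem parameters. The conditions of \cite{wang23,wang25} imply $k=0$. By \eqref{eq:main}, passing to $k=1$ costs only logarithms, although uniqueness is lost. Every further unit of $k$ costs a factor $1/\delta$. Theorem~\ref{thm:lift} gives a dimension-free method for full row rank, and Theorem~\ref{thm:nonlinear} treats smooth nonlinear constraints with a fixed objective.

The upper bound rests on showing that approximate equilibria form a set of dimension at most $k$ at every scale. This set is unknown and spreads over many active sets, but a random hyperplane meets it in one dimension less. Several ingredients have precedents. Isolating a few small spectral modes is the idea of Lyapunov--Schmidt reduction \cite{amann}. Bisection guided by topological degree is classical \cite{kearfott,chendeng}, and degrees are computed from sign certificates in \cite{franek}. Covers of approximate solutions control the cost of search in \cite{ksu,attias}. Our lower bound combines the path construction of \cite{hpv} with an edge-deletion argument modeled on \cite{goos}. It loses logarithms compared with \cite{chenteng}, but it also applies to noisy feedback.

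Section~\ref{sec:setup} states the model and defines $k$. Sections~\ref{sec:alg} and~\ref{sec:lower} give the upper and lower bounds. Section~\ref{sec:nonlinear} covers nonlinear constraints, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_S$ for the projection onto $S$, and $\deg(\phi,Q)$ for the Brouwer degree of $\phi$ on a box $Q$ with respect to $0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $G$ and the parameters in the assumptions. All bounds are for sufficiently small $\delta$.

\subsection{Problem Definition}

Fix a nonzero matrix $G\in\R^{m\times n}$. The model of \cite{wang23,wang25} is
\[
\min_x\ \E_{z\sim\mathcal D(x)}[l(x,z)]\qquad\text{s.t.}\qquad Gx\le \E_{w\sim\mathcal D_g(x)}[w].
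\]
Define
\[
f_y(x)=\E_{z\sim\mathcal D(y)}[l(x,z)],\quad F(x)=\nabla f_x(x),\quad \xi(y)=\E_{w\sim\mathcal D_g(y)}[w].
\]
Let $\mathcal C(b)=\{x:Gx\le b\}$ and $S(y)=\mathcal C(\xi(y))$. A point $x$ is a \emph{constrained equilibrium} if it minimizes $f_x$ over $S(x)$. For a step size $\eta>0$, fixed below, put
\[
T(x)=x-\eta F(x),\qquad r(x)=x-P_{S(x)}\{T(x)\}.
\]
RPGD replaces $x$ by $x-r(x)$, and the equilibria are exactly the zeros of $r$.

\begin{definition}
A point $x$ is a $\delta$-equilibrium if $\|r(x)\|\le\delta$.
\end{definition}

Such a point violates the constraints that it induces by at most $\|G\|\delta$.

An algorithm knows $G$, $l$ and the parameters below. It learns about $\mathcal D$ and $\mathcal D_g$ by deploying points of its choice, which need not be feasible. With \emph{exact feedback}, deploying $x$ reveals $\mathcal D(x)$ and $\mathcal D_g(x)$. With \emph{sample feedback}, it reveals one fresh draw from each, and we require
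\[
\E\|\nabla_xl(x,z)-F(x)\|^2\le\nu^2,\qquad \E\|w-\xi(x)\|^2\le\nu^2
\]
for a given $\nu>0$. Let $\Nex(\delta)$ and $\Nsa(\delta)$ be the smallest numbers of deployments, in the two models, with which a randomized algorithm can return a $\delta$-equilibrium with probability at least $0.9$ on every instance satisfying the following assumptions.

\subsection{Key Assumptions}

\begin{assumption}\label{as:loss}
The loss $l$ is $\gamma$-strongly convex in $x$. Its gradient $\nabla_xl$ is $\beta_x$-Lipschitz in $x$ and $\beta_z$-Lipschitz in $z$.
\end{assumption}

\begin{assumption}\label{as:sens}
The maps $\mathcal D$ and $\mathcal D_g$ are Lipschitz in the $1$-Wasserstein distance with constants $\epsilon$ and $\epsilon_g$, and $\epsilon\beta_z<\gamma$.
\end{assumption}

\begin{assumption}\label{as:bounded}
For a given $R>0$ we have $\|F(0)\|\le R$. For all $x$, we have $\|\xi(x)\|\le R$ and $S(x)\neq\emptyset$.
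\end{assumption}

The inequality $\epsilon\beta_z<\gamma$ is the standard condition for fixed constraints \cite{perdomo}. Assumption~\ref{as:bounded} is not made in \cite{wang23,wang25}. We use it to guarantee that an equilibrium exists when $\epsilon_g$ is large.

We fix
\[
\eta=\frac{2}{\beta_x+\gamma},\qquad q=\frac{\beta_x-\gamma+2\epsilon\beta_z}{\beta_x+\gamma}\in[0,1),\qquad \omega=\sqrt{1-q^2}.
\]
By Kantorovich--Rubinstein duality, $\xi$ is $\epsilon_g$-Lipschitz and $\nabla f_y(x)$ is $\epsilon\beta_z$-Lipschitz in $y$. For fixed $y$, the map $x\mapsto x-\eta\nabla f_y(x)$ has Lipschitz constant $(\beta_x-\gamma)/(\beta_x+\gamma)$. Hence $T$ is $q$-Lipschitz.

\subsection{The Index}

Call $A\subseteq\{1,\dots,m\}$ \emph{independent} if the rows of the submatrix $G_A$ are linearly independent. The empty set is allowed. Let $\sigma_1(A)\le\dots\le\sigma_{|A|}(A)$ be the singular values of $G_A$, and let $\mu_A(t)$ be the number of them that are at most $t$.

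\begin{definition}
The index of the problem class is
\begin{equation}\label{eq:index}
k=\max_{A\ {\rm independent}}k_A,\qquad
k_A=\min\big\{\mu_A(\epsilon_g/\omega),\ \mu_A(\epsilon_g)+n-|A|\big\}.
\end{equation}
The sensitivity $\epsilon_g$ is critical if it is one of the finitely many numbers $\sigma_i(A)$ or $\omega\sigma_i(A)$.
\end{definition}

Suppose $G$ has full row rank, with singular values $\sigma_1\le\dots\le\sigma_m$. Cauchy interlacing gives $\sigma_i\le\sigma_i(A)$, so
\begin{equation}\label{eq:fullrank}
k\le\#\{i:\omega\sigma_i\le\epsilon_g\},\qquad\text{with equality if $n\ge2m$ or $q=0$.}
\end{equation}
For $\epsilon=0$, the number $\omega$ is the smallness constant found in \cite{wachsmuth} for translated feasible sets. The convergence theorem of \cite{wang25} requires $\epsilon_g<\sigma_1(1-q)/(1+q)$, which is at most $\omega\sigma_1$.

\section{Algorithm}\label{sec:alg}

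We first describe the set of approximate equilibria, and then design a search that benefits from its small dimension.

Let $\mathcal K$ be the closed convex cone of all $b$ with $\mathcal C(b)\ne\emptyset$. For independent $A$, let $\Pi_A$ be the orthogonal projector onto $\ker G_A$ and $G_A^+$ the pseudoinverse. Put $H=\max_{A\ne\emptyset}1/\sigma_1(A)$. The next lemma is a quantitative form of the known Lipschitz continuity of projections onto polyhedra \cite{yen}.

\begin{lemma}\label{lem:proj}
For each $(y,b)\in\R^n\times\mathcal K$ there is an independent set $A$ with
\begin{equation}\label{eq:piece}
P_{\mathcal C(b)}\{y\}=\Pi_Ay+G_A^+b_A .
\end{equation}
Moreover, for any two such pairs,
\begin{equation}\label{eq:projlip}
\|P_{\mathcal C(b)}\{y\}-P_{\mathcal C(b')}\{y'\}\|^2\le\|y-y'\|^2+H^2\|b-b'\|^2 .
\end{equation}
\end{lemma}

\pf{Lemma~\ref{lem:proj}}
A point $p\in\mathcal C(b)$ is the projection if and only if $y-p$ is a nonnegative combination of the rows active at $p$. By Carath\'eodory's theorem, the combination can be supported on an independent set $A$. Then $\Pi_Ap=\Pi_Ay$ and $G_Ap=b_A$, which is \eqref{eq:piece}.

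For fixed $A$, the right side of \eqref{eq:piece} and its multipliers are linear in $(y,b)$. The pairs for which they satisfy the optimality conditions therefore form a closed polyhedron. On this polyhedron \eqref{eq:projlip} holds, since the two terms in \eqref{eq:piece} are orthogonal. Finitely many such polyhedra cover the convex set $\R^n\times\mathcal K$. Splitting a segment among them and using the triangle inequality proves \eqref{eq:projlip} in general.
\done

In particular, $r$ is Lipschitz with constant $L=1+q+H\epsilon_g$.

\begin{lemma}\label{lem:cover}
Let Assumptions~\ref{as:loss}--\ref{as:bounded} hold. For every box $Q$ and $0<h\le\diam Q$, the set $\{x\in Q:\|r(x)\|\le3Lh\}$ can be covered by $C(\diam Q/h)^k$ balls of radius $h$.
\end{lemma}

\pf{Lemma~\ref{lem:cover}}
Assign to each $x$ a set $A$ given by Lemma~\ref{lem:proj} for the pair $(T(x),\xi(x))$. It is enough to cover the points that receive one fixed $A$. For these points,
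\[
\Pi_Ar(x)=\Pi_A(x-T(x)),\qquad G_Ar(x)=G_Ax-\xi_A(x).
\]
Let $d$ be the difference of two of them, each with residual at most $3Lh$. The Lipschitz bounds on $T$ and $\xi$ give
\begin{equation}\label{eq:cone}
\psi(d):=\big(\|\Pi_Ad\|-q\|d\|\big)_++\big(\|G_Ad\|-\epsilon_g\|d\|\big)_+\le6L(1+\|G\|)h .
\end{equation}

We claim that there is an orthogonal projector $\pi$ of rank $k_A$ such that $\psi(d)>0$ for every nonzero $d\in\ker\pi$. Let $e_i$ be the right singular vector of $G_A$ for $\sigma_i(A)$. There is one choice of $\pi$ for each term of the minimum in \eqref{eq:index}.
\begin{itemize}
\item Let $\pi$ project onto the span of the $e_i$ with $\sigma_i(A)\le\epsilon_g/\omega$. If $\|\Pi_Ad\|>q\|d\|$, then $\psi(d)>0$. Otherwise the row-space component of $d$ has norm at least $\omega\|d\|$. It involves only singular values above $\epsilon_g/\omega$, so $\|G_Ad\|>\epsilon_g\|d\|$.
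\item Let $\pi$ project onto the span of $\ker G_A$ and the $e_i$ with $\sigma_i(A)\le\epsilon_g$. Then $\pi d=0$ directly gives $\|G_Ad\|>\epsilon_g\|d\|$.
\end{itemize}
This proves the claim.

The function $\psi(d)+\|\pi d\|$ is continuous, positively homogeneous and positive on the unit sphere. Thus \eqref{eq:cone} implies
\begin{equation}\label{eq:graph}
\|d\|\le C(\|\pi d\|+h).
\end{equation}
Partition $\pi Q$ into $C(\diam Q/h)^{k_A}$ sets of diameter at most $h$. By \eqref{eq:graph}, the points under consideration that project into one such set have diameter at most $Ch$. A constant number of balls of radius $h$ covers them.
\done

Algorithm~\ref{alg} searches for a zero of an $L$-Lipschitz map $\phi:\R^d\to\R^d$, using approximate values $\hat\phi$. It keeps a box of nonzero degree, cuts it at a random place, and refines the cut only where $\phi$ is small.

\begin{algorithm}[t]
\caption{Randomized Degree Bisection}\label{alg}
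\begin{algorithmic}[1]
\STATE \textbf{Input}: cube $Q_0$, Lipschitz bound $L$, accuracy $\delta$.
\STATE Set $Q=Q_0$ and call \textsc{Settle}$(E,\diam Q)$ for each facet $E$ of $Q$.
\WHILE{$L\diam Q>\delta$}
\STATE Cut $Q$ perpendicular to a longest side, at a uniform point of its middle third.
\STATE Call \textsc{Settle}$(E,\diam Q)$ for the common facet $E$ of the two parts.
\STATE Use the stored pairs to select a part of nonzero degree, and replace $Q$ by it.
\ENDWHILE
\STATE \textbf{Output}: the center of $Q$.
\end{algorithmic}
\smallskip
\textsc{Settle}$(E,h)$: Evaluate $a=\hat\phi(x)$ at the center $x$ of $E$. If $\|a\|>2Lh$, store $(E,a)$. Otherwise, if $3Lh\le\delta$, stop the algorithm and output $x$. In the remaining case, halve all sides of $E$ and call \textsc{Settle}$(E',h/2)$ for each of the $2^{d-1}$ pieces $E'$.
\end{algorithm}

\begin{lemma}\label{lem:search}
Let $\phi$ be $L$-Lipschitz, with $\deg(\phi,Q_0)\ne0$ and $\|\phi\|\ge c_0>0$ on $\partial Q_0$. Let $j\ge1$. Suppose that $\{x\in Q:\|\phi(x)\|\le3Lh\}$ can be covered by $C_1(\diam Q/h)^j$ balls of radius $h$, for all boxes $Q\subseteq Q_0$ and $0<h\le\diam Q$. If every evaluation has error at most $\delta/6$, Algorithm~\ref{alg} returns $x$ with $\|\phi(x)\|\le\delta$. Its expected number of evaluations is at most $C\delta^{1-j}\log^2(1/\delta)$, where $C$ depends only on $d,j,L,c_0,C_1$ and $\diam Q_0$.
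\end{lemma}

\pf{Lemma~\ref{lem:search}}
Every call of \textsc{Settle} has $\diam E\le h$ and $Lh>\delta/6$. If it stores $(E,a)$, then $\|\phi-a\|\le2Lh<\|a\|$ on $E$, and so
\begin{equation}\label{eq:cert}
\langle\phi(y),a\rangle>0\qquad\text{for all }y\in E .
\end{equation}
If it does not, then $\|\phi(x)\|\le3Lh$ at the center. Hence any output of \textsc{Settle} is correct.

After a cut is settled, stored cells cover the boundary of each part. The continuous maps on that boundary that satisfy all inequalities \eqref{eq:cert} form a convex set. This set contains $\phi$, and none of its members has a zero. All members therefore have the same degree, so the stored pairs determine the degree of $\phi$. To construct a member, triangulate the boundary compatibly with the cells, solve the inequalities at each vertex, and interpolate linearly. By additivity, one part has nonzero degree. The final box thus contains a zero of $\phi$, and its center is a correct output.

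We now count evaluations. The ratio of the longest to the shortest side of $Q$ never exceeds $3$, and each round removes at least a third of the volume. So there are $O(\log(1/\delta))$ rounds. The facets of $Q_0$ cost $O(1)$ evaluations, because their cells are stored once $3Lh<c_0$.

Condition on the history before a cut, and consider recursion depth $i$, where $h=2^{-i}\diam Q$. Cover $\{x\in Q:\|\phi(x)\|\le3Lh\}$ by $C_12^{ij}$ balls of radius $h$, chosen before the cut. The cut meets each ball with probability at most $6\sqrt d\,2^{-i}$. The centers of depth-$i$ cells are at least $h/(3\sqrt d)$ apart, so each ball contains $O(1)$ of them. The expected number of depth-$i$ cells that are subdivided is therefore $O(2^{i(j-1)})$. Only depths with $2^i\le C/\delta$ occur. Summing over depths and rounds gives the bound.
\done

Applying the search to the RPGD residual gives the first main result. Its proof is in Appendix~A.

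\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:loss}--\ref{as:bounded}, for every nonzero $G$ and every $\epsilon_g\ge0$,
\[
\Nex(\delta)\le C\delta^{1-k_+}\log^2(1/\delta),\qquad
\Nsa(\delta)\le C\delta^{-1-k_+}\log^3(1/\delta).
\]
\end{theorem}

The constant in Theorem~\ref{thm:upper} may be exponential in the dimensions. Under the rank assumption of \cite{wang25}, this can be avoided by adding one slack variable for each small singular value.

Let $U\in\R^{m\times j}$ contain the left singular vectors of $G$ for $\sigma_1,\dots,\sigma_j$. Given $\tau>0$ and a target $s\in\R^j$, run RPGD in the enlarged space:
\begin{equation}\label{eq:lift}
(x_{t+1},v_{t+1})=P_{\widetilde S(x_t)}\{(T(x_t),s)\},\qquad
\widetilde S(y)=\{(x,v):Gx+\tau Uv\le\xi(y)\}.
\end{equation}
Algorithm~\ref{alg} is then used in $\R^j$ to find a target for which the limiting slack nearly vanishes.

\begin{theorem}\label{thm:lift}
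Let Assumptions~\ref{as:loss}--\ref{as:bounded} hold and let $G$ have full row rank. Choose $1\le j\le m$ and $\tau$ with $\epsilon_g/\omega<\tau\le\sigma_{j+1}$, where $\sigma_{m+1}=\infty$. Then
\[
\Nex(\delta)\le C\delta^{1-j}\log^3(1/\delta),\qquad
\Nsa(\delta)\le C\delta^{-1-j}\log^4(1/\delta).
\]
Here $C$ depends on $j,\tau,\sigma_1,\eta,q,\epsilon_g,R$ and $\nu$, but not on $n$ or $m$.
\end{theorem}

The proof is in Appendix~B. By \eqref{eq:fullrank}, one may take $j=k_+$ whenever $n\ge2m$ or $q=0$. For $j=1$, the method is a scalar bisection around RPGD.

\section{Lower Bound}\label{sec:lower}

We next show that no algorithm improves the exponents of Theorem~\ref{thm:upper}. The source of hardness is the following fixed-point problem, analyzed in Appendix~C.

\begin{lemma}\label{lem:hard}
Fix an integer $k\ge2$ and numbers $\ell>0$ and $L_0>1$. Suppose that, for every $L_0$-Lipschitz map $\Psi:\R^k\to[-2\ell,2\ell]^k$, a randomized algorithm finds $u$ with $\|u-\Psi(u)\|\le\delta$ with probability at least $0.9$, using at most $N$ queries.
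\begin{enumerate}
\item[(i)] If a query at $u$ returns $\Psi(u)$, then $N\ge c\,\delta^{1-k}/\log^k(1/\delta)$.
\item[(ii)] Suppose it returns a fresh draw from $\mathsf P_{\Psi(u)}$, where $(\mathsf P_a)$ is a fixed family with ${\rm KL}(\mathsf P_a\|\mathsf P_{a'})\le C_2\|a-a'\|^2$. Then $N\ge c\,\delta^{-1-k}/\log^k(1/\delta)$.
\end{enumerate}
The constant $c$ depends only on $k,\ell,L_0$ and $C_2$.
\end{lemma}

Every problem class of index $k\ge2$ with noncritical sensitivity contains this problem. Appendix~D gives the embedding and proves the second main result.

\begin{theorem}\label{thm:lower}
For the class defined by Assumptions~\ref{as:loss}--\ref{as:bounded}, we always have $\Nsa(\delta)\ge c\,\delta^{-2}$. If $\epsilon_g$ is not critical and $k\ge2$, then
\begin{equation}\label{eq:lower}
\Nex(\delta)\ge\frac{c\,\delta^{1-k}}{\log^k(1/\delta)},\qquad
\Nsa(\delta)\ge\frac{c\,\delta^{-1-k}}{\log^k(1/\delta)} .
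\end{equation}
These bounds hold even for a quadratic loss and a known map $\mathcal D$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}. In particular, they locate the limit of fast convergence.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:loss}--\ref{as:bounded} hold. Let $G$ have full row rank $m\ge2$, and suppose $n\ge2m$ or $q=0$.
\begin{enumerate}
\item[(i)] If $\epsilon_g<\omega\sigma_2$, then $\Nex(\delta)$ is polylogarithmic and $\Nsa(\delta)=\widetilde\Theta(\delta^{-2})$, however small $\sigma_1>0$ is.
\item[(ii)] If $\epsilon_g>\omega\sigma_2$, then $\Nex(\delta)=\widetilde\Omega(\delta^{-1})$ and $\Nsa(\delta)=\widetilde\Omega(\delta^{-3})$.
\end{enumerate}
\end{corollary}

\pf{Corollary~\ref{cor}}
By \eqref{eq:fullrank}, we have $k\le1$ in case (i). In case (ii), decrease $\epsilon_g$ to a noncritical value above $\omega\sigma_2$. This shrinks the class and leaves $k\ge2$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
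\done

\begin{remark}
For noncritical $\epsilon_g$, the index is the largest possible Hausdorff dimension of the set of equilibria. Lemma~\ref{lem:cover} bounds that dimension by $k$. Conversely, taking $\Psi$ in Appendix~D to be the projection onto $[-\ell,\ell]^k$ produces a $k$-dimensional cube of equilibria.
\end{remark}

\section{Nonlinear Constraints}\label{sec:nonlinear}

Nonlinear constraints are proposed as future work in \cite{wang25}. Consider
\[
\min_x f(x)\qquad\text{s.t.}\qquad g(x)\le\E_{w\sim\mathcal D_g(x)}[w],
\]
where $f$ and $g:\R^n\to\R^m$ are fixed and known. Only the $\epsilon_g$-sensitive map $\mathcal D_g$ is unknown. The following assumption replaces Assumptions~\ref{as:loss}--\ref{as:bounded}.

\begin{assumption}\label{as:nonlinear}
The functions $f$ and $g_i$ are convex and twice continuously differentiable, and $f$ is strongly convex. The map $\xi$ takes values in a known compact convex set $\mathcal B$ with nonempty interior. For each $b\in\mathcal B$, the problem $\min\{f(x):g(x)\le b\}$ is feasible, and the active constraint gradients at its solution $X(b)$ are linearly independent.
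\end{assumption}

The map $X$ is then piecewise $C^1$: there are finitely many compact sets with union $\mathcal B$, on each of which $X$ agrees with a map that is $C^1$ near that set. This standard fact follows from the implicit function theorem applied to each active set \cite{ralph}.

Let $\alpha_i$ be the supremum of the $i$th largest singular value of the Jacobian $X'(b)$, over interior points $b\in\mathcal B$ near which $X$ is $C^1$. Set $\alpha_i=0$ for $i>\min\{m,n\}$. In this section accuracy is measured by $r(x)=x-X(\xi(x))$, and constants may depend on $f$, $g$ and $\mathcal B$.

\begin{theorem}\label{thm:nonlinear}
Let Assumption~\ref{as:nonlinear} hold and put $k=\#\{i:\epsilon_g\alpha_i\ge1\}$. Then the upper bounds of Theorem~\ref{thm:upper} hold. If $k\ge2$ and $\epsilon_g\alpha_k>1$, the lower bounds \eqref{eq:lower} hold as well.
\end{theorem}

The proof is in Appendix~E. This theorem gives the exponent for each individual pair $(f,g)$, whereas \eqref{eq:index} gives the worst case over losses.

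\section{Examples}\label{sec:examples}

\subsection{A Nearly Redundant Constraint}

Let $n=m=3$, $\beta_x=\gamma$ and $\epsilon=0$, and let $G$ have singular values $0.01$, $1$ and $2$. The guarantee for RPGD in \cite{wang25} needs $\epsilon_g<0.0025$. The guarantee for repeated minimization in \cite{wang23} needs $\epsilon_g<0.01$. Under Assumption~\ref{as:bounded}, the optimal costs up to logarithms are as follows.

\begin{center}
\begin{tabular}{l|ccc}
 & $\epsilon_g<1$ & $1<\epsilon_g<2$ & $\epsilon_g>2$\\ \hline
Exact feedback & $1$ & $\delta^{-1}$ & $\delta^{-2}$\\
Sample feedback & $\delta^{-2}$ & $\delta^{-3}$ & $\delta^{-4}$
\end{tabular}
\end{center}

\subsection{Moving Upper and Lower Bounds}

Let $G$ stack the identity matrix and its negative, so that $S(x)$ is a box. Here $\lambda_{\min}(GG^{\rm T})=0$, and the results of \cite{wang23,wang25} do not apply. All singular values of independent submatrices equal $1$. For $q>0$, formula \eqref{eq:index} gives
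\[
k=0\ \text{ if }\epsilon_g<\omega,\qquad
k=\lfloor n/2\rfloor\ \text{ if }\omega<\epsilon_g<1,\qquad
k=n\ \text{ if }\epsilon_g>1 .
\]
In the middle range, the hardest instances have half of the coordinates on the boundary. Each active coordinate needs a free coordinate, coupled to it through the objective, to amplify the response.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{as:loss}--\ref{as:bounded}, a count of small singular values determines the polynomial order of the cost of finding a constrained equilibrium, with exact or sample feedback. The result needs neither a rank condition nor a small constraint sensitivity. We have not determined the exponent at critical sensitivities or the exact logarithmic factors. It is also open whether the constants can be polynomial in the dimensions for rank-deficient $G$ of fixed index, and how the cost changes if every deployment must be feasible.

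\section*{Appendix A. Proof of Theorem~\ref{thm:upper}}

Since $P_{\mathcal C(0)}\{0\}=0$, Lemma~\ref{lem:proj} gives
\[
\|x-r(x)\|\le\|T(x)\|+H\|\xi(x)\|\le q\|x\|+(\eta+H)R .
\]
Let $Q_0=[-R_0,R_0]^n$ with $R_0=2(\eta+H)R/(1-q)$. On $\partial Q_0$ we have $\|x-r(x)\|\le\frac{1+q}2\|x\|$. Hence $\|r\|\ge(1-q)R_0/2$ there, and the linear homotopy to the identity shows that $\deg(r,Q_0)=1$. By Lemma~\ref{lem:cover}, Lemma~\ref{lem:search} applies with $\phi=r$ and $j=k_+$.

Let $N$ be $20$ times the bound on the expected number of evaluations, and stop the algorithm after $N$ evaluations. With exact feedback, each evaluation takes one deployment. By Markov's inequality, the failure probability is at most $0.05$.

For sample feedback we use the median-of-means estimator \cite{minsker}. For a random vector of total variance at most $\nu^2$ and $p\le1/2$, it estimates the mean within $a$, with probability at least $1-p$, from $O((1+\nu^2/a^2)\log(1/p))$ samples. The implied constant is absolute.

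At each evaluation, estimate $F(x)$ and $\xi(x)$ with $a=\delta/(6(\eta+H))$ and $p=1/(40N)$. Project the estimate of $\xi(x)$ onto $\mathcal K$, which does not increase its error. By \eqref{eq:projlip}, accurate estimates give $r(x)$ within $\delta/6$.

Compare the run with one in which every inaccurate evaluation is replaced by the true value. Lemma~\ref{lem:search} applies to the second run, and the two runs differ with probability at most $0.05$. The success probability is thus at least $0.9$, and the number of samples is $O(N\delta^{-2}\log(1/\delta))$.
\done

\section*{Appendix B. Proof of Theorem~\ref{thm:lift}}

In this proof, constants depend only on the quantities listed in the theorem.

\emph{Inner iteration.} The matrix $\widetilde G=[G,\ \tau U]$ satisfies $\widetilde G\widetilde G^{\rm T}\succeq\tau^2I$. By interlacing, Lemma~\ref{lem:proj} holds for $\widetilde G$ with constant $1/\tau$, and for $G$ with constant $1/\sigma_1$. If the inputs of a step \eqref{eq:lift} differ by $(\Delta x,\Delta s)$, the outputs therefore satisfy
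\begin{equation}\label{eq:liftlip}
\|\Delta x^+\|^2+\|\Delta v^+\|^2\le\theta^2\|\Delta x\|^2+\|\Delta s\|^2,\qquad
\theta^2=q^2+\epsilon_g^2/\tau^2<1 .
\end{equation}
For each $s$, the iteration converges at rate $\theta$ to a unique limit $(x(s),v(s))$. Applying \eqref{eq:liftlip} to two limits shows that $v(\cdot)$ is $1$-Lipschitz.

Write $x=x(s)$ and $v=v(s)$. Holding $v$ fixed in the projection \eqref{eq:lift} shows that $x$ is the projection of $T(x)$ onto $\mathcal C(\xi(x)-\tau Uv)$. Consequently,
\begin{equation}\label{eq:slack}
\|r(x(s))\|\le\tau\|v(s)\|/\sigma_1 .
\end{equation}

\emph{Degree of $v$.} For $s\ne0$, let $u=s/\|s\|$ and $y=G^+(\xi(x)-\tau Uu)$. Then $(y,u)\in\widetilde S(x)$ and $\|y\|\le(R+\tau)/\sigma_1$. The projection inequality
\[
\langle T(x)-x,y-x\rangle+\langle s-v,u-v\rangle\le0
\]
can be rearranged as
\[
\langle s,v\rangle\ge\|s\|+\big(\|v\|^2-\langle v,u\rangle\big)+\langle x-T(x),x-y\rangle .
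\]
The term in parentheses is at least $-1/4$. The last term is at least
\[
(1-q)\|x-y\|^2-\|y-T(y)\|\,\|x-y\|\ge-\frac{(2\|y\|+\eta R)^2}{4(1-q)} .
\]
Thus $\langle s,v(s)\rangle\ge\|s\|-C_0$ for a constant $C_0$. On the boundary of $Q_0=[-2C_0,2C_0]^j$ this gives $\langle s,v(s)\rangle\ge\|s\|/2$. So $\|v\|\ge1/2$ there, and $\deg(v,Q_0)=1$.

\emph{Outer search.} In $\R^j$ the covering hypothesis of Lemma~\ref{lem:search} holds trivially. Apply the lemma to $\phi=v$ with accuracy $\sigma_1\delta/(2\tau)$. It uses $O(\delta^{1-j}\log^2(1/\delta))$ evaluations in expectation. For the returned $s$, output a point within $\delta/(2L)$ of $x(s)$, where $L=1+q+\epsilon_g/\sigma_1$. By \eqref{eq:slack}, this point is a $\delta$-equilibrium.

Starting \eqref{eq:lift} from $x_0=0$ gives $\|x_1\|\le\eta R+\|s\|+R/\tau$ and $\|x(s)\|\le\|x_1\|/(1-\theta)$. So each evaluation takes $O(\log(1/\delta))$ steps. An error of size $a$ in each step changes the iterates by at most $a/(1-\theta)$. With sample feedback, $O(\delta^{-2}\log(1/\delta))$ samples per step therefore suffice. The truncation and union bound are as in Appendix~A.
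\done

\section*{Appendix C. Proof of Lemma~\ref{lem:hard}}

We hide the fixed point at the sink of a random flow. Deleting one path creates a second sink that cannot be told apart from the first. A successful algorithm must therefore be able to notice the deletion.

\medskip\noindent\textbf{Step 1: a random flow.}
Let $I$ be a large integer and $K=I^{k-1}$. Call the points of $\{1,\dots,I\}^k$ \emph{blocks}. The \emph{standard path} between two grid points corrects coordinates $1,\dots,k$ in turn by unit steps. Let $p_0=(1,\dots,1)$, and let $p_1,\dots,p_K$ be independent uniform blocks.

A \emph{matching} is a set of pairs in $\{0,\dots,K\}\times\{1,\dots,K\}$ with distinct first entries and distinct second entries. Its flow sends one unit along the standard path from $p_i$ to $p_j$ for each pair $(i,j)$. Independently of the $p_i$, choose a uniform matching $M$ with $K$ pairs and a uniform pair $e\in M$. Put $M'=M\setminus\{e\}$.

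Exactly one index $t\in\{0,\dots,K\}$ is not a first entry in $M$. The net outflow of $M$ at a block $p$ is $1\{p=p_0\}-1\{p=p_t\}$. For $M'$, every net outflow is at most $2$ in absolute value.

Call a matching \emph{light} if each block is visited by at most $B=3\lceil\log I\rceil+1$ of its paths. Condition on $M$. A path with $i\ne0$ lies on $k$ grid lines, each uniform among the $K$ lines in its direction. It therefore visits a given block with probability at most $k/K$. Each pair shares an index with at most two others, so these paths split into three classes of independent paths. The probability that at least $a$ paths of one class visit a given block is at most $k^a/a!$.

Take $a=\lceil\log I\rceil$ and a union bound over the $3I^k$ choices of class and block. It follows that $M$, and hence $M'$, is light with probability $1-o(1)$ as $I\to\infty$. To a matching that is not light we assign the zero flow instead.

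\medskip\noindent\textbf{Step 2: spreading the flow.}
Regard blocks as cubes, and divide each into $J^k$ \emph{cells}, where $J=2kB+1$. Give each face between blocks a type, consisting of its normal axis and the parity of its position along that axis. The faces of a block have distinct types. Reserve disjoint sets of $B$ labels in $\{2,\dots,J\}$ for the $2k$ types.

Suppose a face carries net flux $\varphi$, so $|\varphi|\le B$. For each of the first $|\varphi|$ labels $a$ of its type, pass one unit through the subface whose local coordinates all equal $a$. In both adjacent blocks, connect this subface by a straight line to the diagonal cell $(a,\dots,a)$.

Within each block, pair incoming and outgoing labels by a fixed rule, as far as possible. Join the diagonal cells of paired labels by standard paths. Join each of the at most two remaining labels in the same way to the cell $(1,\dots,1)$, which has label $1$. The net outflow of the block is now concentrated in that cell.

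Each route inside a block has two labels and consists of at most three standard paths. On any line that it uses, the $k-1\ge1$ constant coordinates are among its labels. Each label belongs to at most two routes. Hence the flux through every cell face is at most $6$ in absolute value. The refined flow in a given block depends only on the fluxes through the faces of that block.

\medskip\noindent\textbf{Step 3: a vector field.}
Identify the cells with the unit cubes of $[1,IJ+1]^k$. Enlarge the corner cell $[1,2]^k$ to $E_0=[-1,2]^k$, and count $E_0$ as part of block $p_0$. Write $[u]_a$ for the projection of $u$ onto $[-a,a]^k$, and let $\Sigma=\partial[-1,1]^k$. The field $W_0(u)=-[u]_1$ equals $-\mathbf1$ on the original grid. It takes values in $\Sigma$ outside the interior of $E_0$, and it has degree $(-1)^k$ on $E_0$.

Set $W=W_0$ outside the cells and on the boundary of their union. On a face between two cells with flux $\varphi$, let $W$ be a fixed Lipschitz map into $\Sigma$ that equals $-\mathbf1$ on the boundary of the face and has degree $\pm\varphi$. Choose orientations so that each unit of outflow adds $-(-1)^k$ to the degree on the boundary of a cell. Then an ordinary cell has degree zero exactly when its net outflow is $0$. The cell $E_0$ has degree zero exactly when its net outflow is $1$.

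Hopf's theorem states that a map of degree zero between $(k-1)$-spheres extends continuously over the ball \cite{milnor}. For Lipschitz boundary data, approximation followed by radial retraction makes the extension Lipschitz. In this way, extend $W$ over each cell of degree zero with values in $\Sigma$. Extend it over every other cell as a Lipschitz map into $[-1,1]^k$.

Up to translation, the boundary data range over a finite set that depends only on $k$. Fix one extension for each. The resulting $W$ is $L_k$-Lipschitz, with $L_k$ independent of $I$, and $\|W\|_\infty\le1$. If $M$ is light and $p_t\ne p_0$, then $\|W\|_\infty<1$ only in the interior of block $p_t$.

\medskip\noindent\textbf{Step 4: the map $\Psi$.}
Put $\kappa=\min\{1,(L_0-1)/L_k\}$ and $h=\ell/(IJ+1)$. Define
\[
\Psi(u)=[u]_\ell+\kappa h\,W([u]_\ell/h).
\]
This map is $L_0$-Lipschitz and takes values in $[-2\ell,2\ell]^k$. Choose $I$ maximal subject to $\kappa h>\delta$. Then $h=\Theta(\delta)$ and $I=\Theta(\delta^{-1}/\log(1/\delta))$.

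If $|u_i|>\ell$ for some $i$, then $W=W_0$ at $[u]_\ell/h$, and so $|u_i-\Psi_i(u)|>\kappa h$. If $\|u\|_\infty\le\ell$, then $\Psi(u)-u=\kappa hW(u/h)$. Thus, for light $M$ with $p_t\ne p_0$, every $u$ with $\|u-\Psi(u)\|\le\delta$ has $u/h$ in the interior of block $p_t$.

\medskip\noindent\textbf{Step 5: comparing $M$ and $M'$.}
Let $\mathcal E$ be the event that the output, divided by $h$, lies in the interior of block $p_t$. When the algorithm runs on the map built from $M$, this event has probability at least $0.9-o(1)$.

Now run it on the map built from $M'$. Given $M'$ and the $p_i$, the matching $M$ is equally likely to be either of the two completions of $M'$. So $t$ is uniform on the two missing first entries, independently of the run. Their blocks coincide with probability $o(1)$. Hence $\mathcal E$ has probability at most $1/2+o(1)$.

For large $I$ we can therefore fix blocks $p_i$ and a light $M$ such that the total variation distance between the two runs, averaged over $e\in M$, is at least $0.3$.

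The two maps agree at $u$ unless $[u]_\ell/h$ lies in a closed block visited by the path of $e$. Let $n_e$ be the expected number of such queries in the run on $M$. A point lies in at most $2^k$ blocks, so
\[
\frac1K\sum_{e\in M}n_e\le\frac{2^kBN}{K}.
\]
In case (i), the total variation distance is at most $n_e$. This gives $N\ge cK/B$.

In case (ii), the two maps differ by at most $2\sqrt k\,h$. By the chain rule, the KL divergence of the run on $M$ from the run on $M'$ is at most $4kC_2h^2n_e$. The inequalities of Pinsker and Jensen give $N\ge cK/(Bh^2)$. Substituting the values of $K$, $B$ and $h$ proves both claims.
\done

\section*{Appendix D. Proof of Theorem~\ref{thm:lower}}

Choose $A$ with $k_A=k$, and let $e_i$ be the right singular vectors of $G_A$. Put $k_0=\mu_A(\epsilon_g)$. By \eqref{eq:index}, $0\le k-k_0\le n-|A|$. We can therefore choose orthonormal vectors $t_{k_0+1},\dots,t_k$ in $\ker G_A$. Let $D\in\R^{n\times k}$ have the orthonormal columns
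\[
d_i=e_i\quad(i\le k_0),\qquad d_i=\omega e_i+qt_i\quad(k_0<i\le k).
\]
The vectors $G_Ad_i$ are orthogonal, with norms $\sigma_i(A)$ in the first case and $\omega\sigma_i(A)$ in the second. Since $k\le\mu_A(\epsilon_g/\omega)$ and $\epsilon_g$ is not critical, all these norms are below $\epsilon_g$. Thus $L_0:=\epsilon_g/\|G_AD\|>1$.

\emph{Objective.} For each $k_0<i\le k$, reflect the plane spanned by $e_i$ and $t_i$ so as to exchange $d_i$ and $t_i$. Let $O$ be the symmetric orthogonal matrix that performs these reflections and fixes the orthogonal complement of the planes. Then $(I-qO)d_i$ equals $(1-q)e_i$ for $i\le k_0$ and $\omega e_i$ for $i>k_0$. So $(I-qO)D$ maps into the row space of $G_A$.

Choose $\lambda_0>0$ with $\lambda_0\|G_A^{\rm T}\mathbf1\|\le R$. Let $\mathcal D(y)$ be the point mass at $-\epsilon Oy$, and set
\[
l(x,z)=\frac{\beta_x+\gamma}4\|x\|^2-\frac{\beta_x-\gamma}4x^{\rm T}Ox+\big(\beta_zz-\lambda_0G_A^{\rm T}\mathbf1\big)^{\rm T}x .
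\]
The eigenvalues of the Hessian in $x$ lie in $\{\gamma,\beta_x\}$. All assumptions on the objective hold, and
\begin{equation}\label{eq:Tlin}
T(x)-x=\eta\lambda_0G_A^{\rm T}\mathbf1-(I-qO)x .
\end{equation}

\emph{Constraints.} Let $b_0=R/(2\sqrt m)$. Choose $\ell>0$ so small that every $a\in[-2\ell,2\ell]^k$ has the following properties:
\begin{itemize}
\item $\|G_ADa\|\le R/2$, and $G_iDa\le b_0$ for all $i\notin A$;
\item $T(Da)-Da$ is a nonnegative combination of the rows of $G_A$.
\end{itemize}
The second property can be arranged by \eqref{eq:Tlin}, because $(I-qO)Da$ is a small vector in the row space. Given a map $\Psi$ as in Lemma~\ref{lem:hard}, define
\[
\xi_A(x)=G_AD\,\Psi(D^{\rm T}x),\qquad \xi_i(x)=b_0\quad(i\notin A).
\]
Let $\mathcal D_g(x)$ be Gaussian with mean $\xi(x)$ and covariance $(\nu^2/m)I$. This map is $\epsilon_g$-sensitive. Moreover, $\|\xi(x)\|\le R$ and $D\Psi(D^{\rm T}x)\in S(x)$. So Assumptions~\ref{as:loss}--\ref{as:bounded} hold.

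\emph{Reduction.} Fix $x$, and put $u=D^{\rm T}x$ and $x^*=D\Psi(u)$. All constraints of $S(x)$ indexed by $A$ are active at $x^*$. By the choice of $\ell$, we have $x^*=P_{S(x)}\{T(x^*)\}$. It follows that $\|x-x^*\|\le\|r(x)\|+q\|x-x^*\|$, and therefore
\begin{equation}\label{eq:reduction}
\|u-\Psi(u)\|\le\|r(x)\|/(1-q).
\end{equation}
A deployment at $x$ can be simulated by one query at $u$, in either feedback model. The Gaussian family satisfies the KL condition. Lemma~\ref{lem:hard}, with accuracy $\delta/(1-q)$, now gives \eqref{eq:lower}.

For the remaining bound, repeat the construction with $A$ consisting of one nonzero row, $D=e_1$ and $O=I$. Use the two constant maps $\Psi\equiv\pm2\delta/(1-q)$, which are admissible for every $\epsilon_g$. By \eqref{eq:reduction}, the two instances have no common $\delta$-equilibrium. Each sample contributes $O(\delta^2)$ to the KL divergence between them. Pinsker's inequality gives $\Nsa(\delta)\ge c\,\delta^{-2}$.
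\done

\section*{Appendix E. Proof of Theorem~\ref{thm:nonlinear}}

\emph{Upper bounds.} The interiors of the finitely many pieces of $X$ have dense union in $\mathcal B$. We may thus replace each piece by the closure of its interior. By continuity, the Jacobian of the $C^1$ map belonging to a piece has $(k+1)$st largest singular value at most $\alpha_{k+1}$ throughout that piece.

Choose $\zeta>0$ with $\epsilon_g(\alpha_{k+1}+\zeta)<1$. By compactness, we can subdivide into finitely many closed pieces such that, on each,
\[
\|X(b)-X(b')-Y(b-b')\|\le\zeta\|b-b'\|,
\]
where $Y$ is the Jacobian at one point of the piece. Since $\mathcal B$ is convex, $X$ is Lipschitz on $\mathcal B$. Hence $r$ is Lipschitz, say with constant $L$.

Let $\pi$ project onto the $k$ leading left singular vectors of $Y$. Suppose $\xi(x)$ and $\xi(x')$ lie in the same piece and both residuals are at most $3Lh$. Then $d=x-x'$ satisfies
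\[
\|d-\pi d\|\le\epsilon_g(\alpha_{k+1}+\zeta)\|d\|+6Lh .
\]
This gives \eqref{eq:graph}, and hence the conclusion of Lemma~\ref{lem:cover}. Since $X(\mathcal B)$ is bounded, $r$ has degree one on a large cube and is bounded away from zero on its boundary. The rest is as in Appendix~A, with estimates of $\xi$ projected onto $\mathcal B$.

\emph{Lower bounds.} Choose an interior point $\bar b$ near which $X$ is $C^1$ and at which the $k$th largest singular value of $X'$ exceeds $1/\epsilon_g$. Let $D$ and $V$ contain the $k$ leading left and right singular vectors of $X'(\bar b)$. By the inverse function theorem, the map
\[
a\mapsto D^{\rm T}\big(X(\bar b+Va)-X(\bar b)\big)
\]
has a local inverse $\chi$. For small $\ell$, this inverse is defined on $[-2\ell,2\ell]^k$, has Lipschitz constant $\epsilon'<\epsilon_g$, and satisfies $\bar b+V\chi(\cdot)\in\mathcal B$.

Take $L_0=\epsilon_g/\epsilon'$. For $\Psi$ as in Lemma~\ref{lem:hard}, put
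\[
u=D^{\rm T}(x-X(\bar b)),\qquad \xi(x)=\bar b+V\chi(\Psi(u)),
\]
with Gaussian noise as in Appendix~D. Then $\xi$ is $\epsilon_g$-Lipschitz and $D^{\rm T}r(x)=u-\Psi(u)$. Lemma~\ref{lem:hard} gives \eqref{eq:lower}.
\done

\end{document}
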